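\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\MISE}{MISE}
\DeclareMathOperator{\Si}{Si}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\begin{document}

\title{Universal limits to the reduction in mean integrated squared error achievable by kernel distribution function estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite sample lower bound is derived for the mean integrated squared error (MISE) of a kernel distribution function estimator relative to that of the empirical distribution function. It holds for every distribution with a finite mean and every non-random choice of kernel and bandwidth, and implies that the relative reduction in MISE never exceeds $0.344+0.446n^{-1/2}$. As $n\to\infty$, the largest possible reduction tends to a limit between 18.8\% and 29\%. Gaussian-based kernels of arbitrary order can reach the former figure but asymptotically cannot exceed 23.2\%.

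The normal distribution is shown to admit the largest reduction among its scale mixtures at every sample size. It is also asymptotically the most favourable normal mixture with at most $m$ components, $m$ fixed, the reduction being $(1+o(1))(\pi\ln n)^{-1/2}$. For mixtures with a common variance, the largest reduction is of exact order $(\ln n)^{-1/2}+n^{-1/(2m-2)}$, uniformly in $m,n\geq2$.

\medskip
\noindent{\bf Key Words and Phrases:} characteristic function, finite sample, Gaussian-based kernel, lower bound, normal mixture, relative efficiency.

\medskip
\noindent{\bf MSC 2020 subject classifications}: 62G05, 60E10
\end{abstract}

\section{Introduction}
Suppose that $X_{1},\ldots,X_{n}$ are drawn independently from a distribution function $F$ with a finite mean. The kernel distribution function estimator (KDFE) with bandwidth $h>0$ is
\begin{equation}\label{Eq:KDFE}
\widehat{F}(x;h)=\frac{1}{n}\sum_{i=1}^{n}K\left((x-X_{i})/h\right),\qquad K(z)=\int_{-\infty}^{z}k(x)\dd x,
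\end{equation}
where $\int k=1$ and $\int(1+\abs{x})\abs{k(x)}\dd x<\infty$. The kernel $k$ may be asymmetric and may change sign. Setting $h=0$ is understood to give the empirical distribution function (EDF). Accuracy is measured by $\MISE[\widehat{F}]=\E\int(\widehat{F}-F)^{2}$, which for the EDF equals $V_{F}/n$, where $V_{F}=\int F(1-F)$.

Much is known about what smoothing gains for a given smooth $F$, or throughout a smoothness class. With kernels of finite order the gain is of second order \citep{reiss1981,falk1983,jones1990}; second order minimax results are due to \citet{golubev1996}. If the characteristic function has bounded support, infinite order kernels yield a gain of first order \citep{berg2009,chacon2014}, amounting to 17.0\% in the example given in the latter paper. Adapting the argument of \citet{watson1963}, \citet{abdous1993} found the infeasible minimum of MISE over all kernels for given $F$ and $n$.

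\citet{oryshchenko2016} computed this minimum, as a percentage of the MISE of the EDF, for the fifteen normal mixture (NM) distributions of \citet{marron1992}, and compared it with the exact MISE of the Gaussian-based kernels of \citet{wand1990} at the best bandwidth and order. In his Table 1 the reduction offered by these kernels is largest for the normal distribution, where it falls from 30\% at $n=50$ to 24\% at $n=400$. For the multimodal mixtures he reports that they can miss the infeasible minimum by 10--20\%. These findings raise three questions. How large can the reduction be if the distribution, as well as the kernel, is chosen to favour smoothing? Is the leading position of the normal distribution an accident of the examples? And does the shortfall of the Gaussian-based kernels disappear in large samples?

Finite normal mixtures are dense, so the first question concerns all distributions. The works cited above do not bound the reduction away from 100\% uniformly in $F$, and no such bound appears to have been published. The search for the easiest density to estimate \citep{terrell1990} is similar in spirit, but it optimises the leading term of an expansion for a fixed kernel. No expansion of that kind is available when both $F$ and $k$ may vary with $n$.

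This paper gives a closed form bound valid for all $F$, $k$, $h$ and $n$, and places the limit of the largest reduction between 18.8\% and 29\%. The exact limit is not determined. Sharp answers are obtained for normal scale mixtures and, asymptotically, for NM distributions with a bounded number of components. For mixtures with a common variance, the number of components needed to do asymptotically better than the normal distribution is found as well. Throughout, $k$ and $h$ may depend on $F$ and $n$ in any way, but not on the data.

Section \ref{Sec:main} presents the bounds for general distributions, together with examples. Section \ref{Sec:NM} deals with the number of mixture components, and Section \ref{Sec:concl} lists what remains open. The theorems are proved in Appendix \ref{App:proofs}, with the help of two inequalities for characteristic functions established in Appendix \ref{App:aux}.

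\section{Main results}\label{Sec:main}
Let $\mathcal{F}$ be the class of non-degenerate distributions with a finite mean, and $\Phi$ the standard normal distribution. For $F\in\mathcal{F}$ with characteristic function $\varphi$, write $\rho=\abs{\varphi}^{2}$ and $v=1-\rho$. If $X,X'$ are independent with distribution $F$, then $v(t)=\E[1-\cos t(X-X')]$, whence
\begin{equation}\label{Eq:V}
V_{F}=\frac{1}{2}\E\abs{X-X'}=\frac{1}{\pi}\int_{0}^{\infty}\frac{v(t)}{t^{2}}\dd t
\qquad\text{and}\qquad v(t)\leq2V_{F}\abs{t}.
\end{equation}

\subsection{Relative reduction in MISE}
Put $\kappa(t)=\int e^{ihtx}k(x)\dd x$. By \citet{abdous1993}, see also \citet[Theorem 1]{chacon2014}, the relative reduction in MISE delivered by \eqref{Eq:KDFE} is
\begin{equation}\label{Eq:red}
1-\frac{\MISE[\widehat{F}(\cdot;h)]}{V_{F}/n}=\frac{1}{\pi V_{F}}\int_{0}^{\infty}\left[v(t)(1-\abs{\kappa(t)}^{2})-n\rho(t)\abs{1-\kappa(t)}^{2}\right]\frac{\dd t}{t^{2}}.
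\end{equation}
(For $F$ without a density the right hand side may be taken as the definition.) The integrand is largest at $\kappa=n\rho/(v+n\rho)$. The reduction corresponding to the infeasible minimum MISE is therefore
\begin{equation}\label{Eq:Delta}
\Delta_{n}(F)=\frac{1}{\pi V_{F}}\int_{0}^{\infty}v(t)R_{n}(v(t))\frac{\dd t}{t^{2}},\qquad R_{n}(v)=\frac{v}{v+n(1-v)}.
\end{equation}
The function $R_{n}$ increases in $v$, decreases in $n$, and satisfies $R_{n}(v)\leq\min\{v,1/(1+n\rho)\}$.

The Gaussian-based kernel of order $2r$ has Fourier transform $e^{-t^{2}/2}\sum_{s<r}(t^{2}/2)^{s}/s!=\Pr(\Gamma_{r}>t^{2}/2)$, where $\Gamma_{r}$ is a gamma variable with shape $r$ and unit scale. Let $\Delta_{n}^{G}(F)$ be the supremum of \eqref{Eq:red} over these kernels, $r\geq1$, and over $h\geq0$. Then $0\leq\Delta_{n}^{G}\leq\Delta_{n}$, and both quantities are location and scale invariant. If $h=\sqrt{2r}/T$ and $r\to\infty$, then $\kappa(t)$ tends to one for $t<T$ and to zero for $t>T$, while $1-\kappa(t)\leq2t^{2}/T^{2}$ by Markov's inequality for $1/\Gamma_{r}$. Dominated convergence gives
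\begin{equation}\label{Eq:sinc}
\Delta_{n}^{G}(F)\geq\frac{1}{\pi V_{F}}\int_{T}^{\infty}[1-(n+1)\rho(t)]\frac{\dd t}{t^{2}}\qquad\text{for every }T>0.
\end{equation}

For fixed $n$, both $\Delta_{n}$ and $\Delta_{n}^{G}$ are continuous on $\mathcal{F}$ in the metric $\int\abs{F_{1}-F_{2}}$. Indeed, convergence in this metric implies convergence of $V_{F}$ and pointwise convergence of $v$, hence convergence of $v/t^{2}$ in $L^{1}$ by Scheff\'e's lemma; and for $0\leq\kappa\leq1$ the bracket in \eqref{Eq:red} is Lipschitz in $v$ with constant $n+1$. Consequently, suprema over $\mathcal{F}$ coincide with suprema over finite NM distributions.

\subsection{Finite sample bounds}
Let $\Si(x)=\int_{0}^{x}z^{-1}\sin z\,\dd z$.

\begin{theorem}\label{Thm:finite}
Let $F\in\mathcal{F}$ and $n\geq1$.
\begin{enumerate}
\item[(a)] $\Delta_{n}(F)\leq B_{n}$, where
\begin{equation}\label{Eq:Bn}
B_{n}=\frac{1}{\Si(\pi)}\left[\frac{2}{\pi}+\int_{0}^{\pi/2}\frac{\sin^{4}u}{u^{2}[1+(n-1)\cos^{2}u]}\dd u\right]\leq0.344+\frac{0.446}{\sqrt{n}}.
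\end{equation}
\item[(b)] If $F$ is a scale mixture of normal distributions with a common mean, then $\Delta_{n}(F)\leq\Delta_{n}(\Phi)$.
\end{enumerate}
\end{theorem}

Smoothing saves variance mainly at frequencies where $v$ is close to one. The proof shows that $v$ cannot reach such values before a definite share of $V_{F}$ has accumulated at lower frequencies. Its main step is the implication
\begin{equation}\label{Eq:key}
v(\tau)\geq\sin^{2}\alpha\quad\Longrightarrow\quad\int_{0}^{\tau}\frac{v(t)}{t^{2}}\dd t\geq\int_{0}^{\tau}\frac{\sin^{2}(\alpha t/\tau)}{t^{2}}\dd t,\qquad\tau>0,\quad0<\alpha<\pi/2,
\end{equation}
in which equality holds for equal masses at $\pm\alpha/\tau$. The inequality of \citet{mandelstam1945} has the same hypothesis and the same extremal distribution, but bounds the variance instead.

The bound is nearly attained at $n=1$, where $B_{1}=1-\Si(2\pi)/[2\Si(\pi)]\approx0.617$ and the uniform distribution has $\Delta_{1}=3/5$. In terms of sample size, \eqref{Eq:Bn} implies that for $n\geq50$ the EDF based on $\lceil1.7n\rceil$ observations has a smaller MISE than any estimator \eqref{Eq:KDFE} based on $n$, whatever $F\in\mathcal{F}$. Part (b) covers the kurtotic unimodal and outlier mixtures and the Student $t$ distributions studied by \citet{oryshchenko2016}. Table \ref{Tab} sets his results for the normal distribution against \eqref{Eq:Bn} and the approximation obtained in Section \ref{Sec:NM}.

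\begin{table}[ht]\centering
\caption{Reduction in MISE relative to the EDF, \%}\label{Tab}
\begin{tabular}{lrrrr}\hline\hline
$n$&50&100&200&400\\\hline
Normal distribution, \citet[Table 1, column LB]{oryshchenko2016}&30.1&27.6&25.5&23.8\\
$(\pi\ln n)^{-1/2}$&28.5&26.3&24.5&23.0\\
Right hand side of \eqref{Eq:Bn}, rounded up&40.8&38.9&37.6&36.7\\\hline\hline
\end{tabular}
\end{table}

\subsection{Large samples}
As $n\to\infty$, a reduction survives only if $\varphi$ vanishes on a set of positive measure. This forces a multiple zero, and the constant $0.344$ can be lowered, uniformly in $F$.

\begin{theorem}\label{Thm:limit}
\mbox{}
\begin{enumerate}
\item[(a)] $\lim_{n\to\infty}\sup_{F\in\mathcal{F}}\Delta_{n}(F)\leq20/(7\pi^{2})<0.29$.
\item[(b)] $\limsup_{n\to\infty}\sup_{F\in\mathcal{F}}\Delta_{n}^{G}(F)\leq[\sum_{j\geq2}\sin^{2}(\pi/j)]^{-1}<0.232$.
\item[(c)] The distribution $F_{0}$ with characteristic function $\varphi_{0}(t)=(1-\abs{t})_{+}^{3}(1+3\abs{t}+t^{2})$ satisfies $\Delta_{n}^{G}(F_{0})\geq63/335>0.188$ for every $n$.
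\item[(d)] For each $\varepsilon>0$ and all sufficiently large $n$ there is a finite NM distribution $F$, depending on $n$, with $\Delta_{n}(F)>63/335-\varepsilon$ and $\Delta_{n}^{G}(F)<\varepsilon$.
\end{enumerate}
\end{theorem}

The proof of (b) combines a compactness argument with an inequality of \citet{boas1945}. It applies equally to the class of all kernels whose Fourier transform is non-negative and non-increasing on $[0,\infty)$. Part (d) answers the third question of the introduction. At every large sample size there are mixtures for which almost 19\% of MISE could be saved, yet Gaussian-based kernels save almost nothing at any bandwidth and order. By (a), the largest such shortfall is eventually below 29\%.

\section{Number of mixture components}\label{Sec:NM}
Let $\mathcal{N}_{m}$ be the class of mixtures $\sum_{j}w_{j}N(\mu_{j},\sigma_{j}^{2})$ with at most $m$ components, with no restrictions on the weights, means or variances. Let $\mathcal{N}_{m}^{=}$ be the subclass in which all components have the same, arbitrary, variance.

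\begin{theorem}\label{Thm:NM}
\mbox{}
\begin{enumerate}
\item[(a)] For every fixed $m$, as $n\to\infty$,
\begin{equation}\label{Eq:fixedm}
\sup_{F\in\mathcal{N}_{m}}\Delta_{n}(F)\sim\Delta_{n}^{G}(\Phi)\sim(\pi\ln n)^{-1/2}.
\end{equation}
\item[(b)] There are absolute constants $c,C>0$ such that for all $m,n\geq2$,
\begin{equation}\label{Eq:allm}
c\leq\frac{\sup_{F\in\mathcal{N}_{m}^{=}}\Delta_{n}(F)}{(\ln n)^{-1/2}+n^{-1/(2m-2)}}\leq C.
\end{equation}
\item[(c)] Let $m=m_{n}$ and fix $0<\delta<1$. As $n\to\infty$, the ratio $\sup_{F\in\mathcal{N}_{m}^{=}}\Delta_{n}(F)/\Delta_{n}^{G}(\Phi)$ tends to one if $m\leq(1-\delta)\ln n/\ln\ln n$, and to infinity if $m\geq(1+\delta)\ln n/\ln\ln n$.
\end{enumerate}
\end{theorem}

By (a), the combination of the normal distribution and a Gaussian-based kernel cannot be improved upon, to leading order, by any kernel and any mixture with a bounded number of components, even if the mixture is redesigned for each $n$. By (b), with a common variance the largest reduction stays bounded away from zero if and only if $m/\ln n$ does.

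The upper bounds depend on limiting the set of frequencies at which the components nearly cancel in $\varphi$. With a common variance this is done by the Tur\'an--Nazarov inequality \citep{nazarov1993}. Unequal variances call for a version with quadratic exponents, which is Lemma \ref{Lem:sub} below. The lower bound in (b) comes from a distribution on $m$ integers whose characteristic function has a zero of order $m-1$ at $\pi$, although $V_{F}$ remains bounded as $m$ grows.

\section{Concluding remarks}\label{Sec:concl}
The reductions in MISE that \citet{oryshchenko2016} found for the normal distribution at $n=50$, $100$, $200$ and $400$ are within 13 percentage points of the most that any estimator \eqref{Eq:KDFE} can achieve for any distribution with a finite mean. In large samples the efficiency of the EDF relative to the best such estimator exceeds $0.71$, uniformly in $F$.

Two gaps remain. The constants in Theorem \ref{Thm:limit} do not match, and it is not known whether a most favourable characteristic function vanishes on a whole half-line. With unequal variances the proof gives no useful dependence on $m$, so the analogue of \eqref{Eq:allm} for $\mathcal{N}_{m}$ is open. Finally, a data-driven bandwidth makes the estimator non-linear. The results bound the benchmark that bandwidth selectors aim at, and no claim is made about the risk of the selectors themselves.

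\section*{Appendices}
\appendix
Below, $\lambda$ is Lebesgue measure and $J(\tau)=\int_{0}^{\tau}v(t)t^{-2}\dd t$. Thus $J(\tau)>0$ for $\tau>0$, and $J(\infty)=\pi V_{F}$.

\section{Proofs}\label{App:proofs}
\noindent\textbf{Proof of \eqref{Eq:key}.} Rescale so that $\tau=1$, and define
\begin{equation*}
q(t)=\frac{v(t)-\sin^{2}\alpha t}{\sin2\alpha t},\quad0<t\leq1,\qquad q(0)=0.
\end{equation*}
Since the mean is finite, $v(t)=o(t)$ as $t\to0$ by dominated convergence, so $q$ is continuous. Also $\int_{0}^{1}\abs{q(t)}t^{-1}\dd t<\infty$, and $q(1)\geq0$ by hypothesis.

The first step is to show that $q$ is subadditive. The angle $\arccos\abs{\langle x,y\rangle}$ between unit vectors of a complex Hilbert space obeys the triangle inequality. Applied to $1$, $e^{itX}$ and $e^{i(t+u)X}$, this shows that $\theta=\arccos\abs{\varphi}\in[0,\pi/2]$ is subadditive; note that $v=\sin^{2}\theta$. Given $t,u>0$ with $t+u\leq1$, choose $\theta_{1}\in[0,\theta(t)]$ and $\theta_{2}\in[0,\theta(u)]$ with $\theta_{1}+\theta_{2}=\theta(t+u)$. Put $a=2\alpha t$ and $b=2\alpha u$, so that $a+b<\pi$. Then
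\begin{multline*}
\frac{\abs{\sin(a+b)-e^{-2i\theta_{1}}\sin b-e^{2i\theta_{2}}\sin a}^{2}}{2\sin a\,\sin b\,\sin(a+b)}\\
=\frac{\cos a-\cos2\theta_{1}}{\sin a}+\frac{\cos b-\cos2\theta_{2}}{\sin b}-\frac{\cos(a+b)-\cos(2\theta_{1}+2\theta_{2})}{\sin(a+b)}.
\end{multline*}
To verify this, expand the square: the terms involving $\theta_{1},\theta_{2}$ agree, and both sides vanish at $2\theta_{1}=a$, $2\theta_{2}=b$. The left hand side is non-negative. Since $\cos a-\cos2\theta_{1}=2(\sin^{2}\theta_{1}-\sin^{2}\alpha t)$, and similarly for the other terms, the right hand side is at most $2[q(t)+q(u)-q(t+u)]$. Hence $q$ is subadditive.

The second step is an averaging inequality of a classical type; cf.\ \citet[Chapter VII]{hille1957}. Let $Q(x)=\int_{0}^{x}q(t)t^{-1}\dd t$, $0<x\leq1$. With $U_{1},U_{2},\ldots$ independent and uniform on $(0,1)$, put $Z_{0}=x$, $Z_{j}=Z_{j-1}U_{j}$ and $Y_{j}=Z_{j-1}-Z_{j}$. Subadditivity gives $q(x)\leq\sum_{j\leq N}q(Y_{j})+q(Z_{N})$. The density of $Y_{j}$ on $(0,x)$ is $[\ln(x/t)]^{j-1}/[(j-1)!\,x]$, and these densities sum to $1/t$. Taking expectations and letting $N\to\infty$ yields $q(x)\leq Q(x)$. Therefore $(Q(x)/x)'=[q(x)-Q(x)]/x^{2}\leq0$, and $Q(x)\geq xQ(1)\geq xq(1)\geq0$.

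Finally, $\omega(t)=t^{-1}\sin2\alpha t$ is positive and decreasing on $(0,1]$, so
\begin{equation*}\tag*{$\blacksquare$}
\int_{0}^{1}\frac{v(t)-\sin^{2}\alpha t}{t^{2}}\dd t=\int_{0}^{1}Q'\omega=Q(1)\omega(1)-\int_{0}^{1}Q\omega'\geq0.
\end{equation*}

\medskip
\noindent\textbf{Proof of Theorem \ref{Thm:finite}.} Let $v_{0}(u)=\sin^{2}(\min\{u,\pi/2\})$ for part (a) and $v_{0}(u)=1-e^{-u^{2}}$ for part (b), and put $S(u)=\int_{0}^{u}v_{0}(s)s^{-2}\dd s$. In both cases, for $\tau,u>0$,
\begin{equation}\label{Eq:H}
v(\tau)>v_{0}(u)\quad\Longrightarrow\quad\tau J(\tau)\geq uS(u).
\end{equation}
In (a) this is \eqref{Eq:key}. In (b), $\rho(t)=\E e^{-Yt^{2}}$ for some $Y\geq0$. Jensen's inequality gives $\rho(t)\leq\rho(\tau)^{t^{2}/\tau^{2}}$ for $t\leq\tau$, so $v(t)\geq v_{0}(ut/\tau)$ there, and \eqref{Eq:H} follows by integration.

Define $\Theta=\Theta(\tau)$ by $\Theta S(\Theta)=\tau J(\tau)$. This is an increasing, continuously differentiable bijection of $(0,\infty)$. It satisfies $v(\tau)\leq v_{0}(\Theta(\tau))$, for otherwise \eqref{Eq:H} would apply with some $u>\Theta(\tau)$. Put $\beta(\tau)=\Theta(\tau)/\tau$. Differentiating $J(\tau)=\beta S(\beta\tau)$ gives
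\begin{equation*}
\beta'(\tau)\,[S(\Theta)+\Theta S'(\Theta)]=\frac{v(\tau)-v_{0}(\Theta)}{\tau^{2}}\leq0.
\end{equation*}
Thus $\beta=J/S(\Theta)$ decreases to $J(\infty)/S(\infty)$, and so $J(\tau)/J(\infty)\geq S(\Theta(\tau))/S(\infty)$ for all $\tau$. In other words, if $T$ and $U$ have distribution functions $J/J(\infty)$ and $S/S(\infty)$, then $\Theta(T)$ is stochastically smaller than $U$. As $R_{n}$ and $v_{0}$ are non-decreasing,
\begin{equation*}
\Delta_{n}(F)=\E R_{n}(v(T))\leq\E R_{n}(v_{0}(\Theta(T)))\leq\E R_{n}(v_{0}(U)).
\end{equation*}
In (b) the last expression is $\Delta_{n}(\Phi)$. In (a) it is $B_{n}$, because $S(\infty)=\Si(\pi)$ by integration by parts. The numerical bound in \eqref{Eq:Bn} follows from $\Si(\pi)>1.8519$, $u^{-1}\sin^{2}u\leq0.725$, and $\int_{0}^{\pi/2}[1+(n-1)\cos^{2}u]^{-1}\dd u=\pi/(2\sqrt{n})$.\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{Thm:limit}.} Consider any sequence of distributions $F^{[n]}\in\mathcal{F}$, normalised to have median zero and $V_{F^{[n]}}=1$, with associated functions $\rho_{n}$ and $v_{n}$. Since $\E\abs{X}\leq\E\abs{X-X'}=2$, every subsequence has a further subsequence converging weakly to some $F$, possibly degenerate, with a finite mean and $V_{F}\leq1$. Along it $\rho_{n}\to\rho$ pointwise. It suffices to prove the bounds in (a) and (b) along such subsequences. By \eqref{Eq:V}, the integrands in \eqref{Eq:red} and \eqref{Eq:Delta} are at most $v_{n}^{2}/t^{2}\leq\min\{4,t^{-2}\}$, so Fatou's lemma applies to their upper limits.

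(a) The limit exists because $\Delta_{n}(F)$ is non-increasing in $n$. Since $R_{n}(v_{n}(t))\to0$ wherever $\rho(t)>0$,
\begin{equation*}
\limsup\pi\Delta_{n}(F^{[n]})\leq\int_{Z}t^{-2}\dd t,\qquad Z=\{t>0:\varphi(t)=0\}.
\end{equation*}
Suppose $\lambda(Z)>0$, and let $t_{0}>0$ be the smallest accumulation point of $Z$. Then $Z\cap(0,t_{0})$ is countable, so the integral is at most $1/t_{0}$. As $\varphi$ is differentiable, $\varphi(t_{0})=\varphi'(t_{0})=0$. Lemma \ref{Lem:double} below gives $1\geq V_{F}\geq7\pi/(20t_{0})$, as required.

(b) Let $\kappa_{n}:[0,\infty)\to[0,1]$ be non-increasing, and let $d_{n}$ be the value of \eqref{Eq:red} for $F^{[n]}$ and $\kappa_{n}$. Only the case $d_{n}\geq0$ matters, and then $\int_{0}^{\infty}\rho_{n}(1-\kappa_{n})^{2}t^{-2}\dd t\leq\pi/n$. By Helly's theorem it may be assumed that $\kappa_{n}\to\kappa$ pointwise, and Fatou's lemma gives $\rho(1-\kappa)=0$ almost everywhere. Let $T=\inf\{t:\kappa(t)<1\}\leq\infty$. Then $\rho=0$ on $[T,\infty)$, and in particular $T>0$. For $t<T$ the upper limit of the integrand in \eqref{Eq:red} is at most zero, so $\limsup\pi d_{n}\leq1/T$.

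If $T<\infty$, the inequality of \citet{boas1945}, see also \citet[Corollary 1]{kolountzakis2003}, states that a characteristic function vanishing on $[T,\infty)$ satisfies $\abs{\varphi(t)}\leq\cos(\pi/(j+1))$ for $t\geq T/j$, $j=1,2,\ldots$. Hence
\begin{equation*}
\pi\geq\pi V_{F}=\frac{1}{T}\int_{0}^{\infty}v(T/s)\dd s\geq\frac{1}{T}\sum_{j\geq2}\sin^{2}\frac{\pi}{j},
\end{equation*}
which proves the bound. The terms with $j\leq10$ add up to more than $3.39$, and the rest to more than $0.929$, by $\sin^{2}x\geq x^{2}-x^{4}/3$.

(c) The function $\varphi_{0}$, equal to $1-5t^{2}+5t^{3}-t^{5}$ on $[0,1]$, is the normalised convolution of $(1-4t^{2})_{+}$ with itself, and hence a characteristic function. Direct integration gives
\begin{equation*}
\pi V_{F_{0}}=1+\int_{0}^{1}\left[2(5-5t+t^{3})-t^{2}(5-5t+t^{3})^{2}\right]\dd t=\frac{335}{63}.
\end{equation*}
Now take $T=1$ in \eqref{Eq:sinc}.

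(d) For $P>2$, the continuous periodic function $\sum_{l\in\mathbb{Z}}\varphi_{0}(t+lP)$ has non-negative Fourier coefficients and equals one at the origin. It is therefore the characteristic function of a lattice distribution $F_{P}$. It is at least $\varphi_{0}$ and vanishes on $[1,P-1]$. Thus $V_{F_{P}}\leq V_{F_{0}}$ and $\Delta_{n}(F_{P})\geq(63/335)[1-1/(P-1)]$ for all $n$. Fix $P$ so that this exceeds $63/335-\varepsilon$. The characteristic function has unbounded support, so the argument for (b), applied to a constant sequence, gives $T=\infty$ and $\Delta_{n}^{G}(F_{P})\to0$. For each large $n$, approximate $F_{P}$ by a finite NM distribution and use the continuity of $\Delta_{n}$ and $\Delta_{n}^{G}$.\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{Thm:NM}.} Write $L=\ln n$, $n\geq2$.

\emph{Upper bounds.} Normalise $F\in\mathcal{N}_{m}$ so that $V_{F}=V_{\Phi}=\pi^{-1/2}$. Since
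\begin{equation*}
V_{F}\geq\frac{1}{\sqrt{2\pi}}\sum_{i,j}w_{i}w_{j}(\sigma_{i}^{2}+\sigma_{j}^{2})^{1/2}\geq\frac{1}{\sqrt{\pi}}\sum_{j}w_{j}\sigma_{j},
\end{equation*}
it follows that $\sum_{j}w_{j}\sigma_{j}\leq1$. Fix $0<\eta\leq1/2$. By Markov's inequality the components with $\sigma_{j}\leq1+\eta$ have total weight at least $\eta/2$. So the decreasing function $W(t)=\sum_{j}w_{j}e^{-\sigma_{j}^{2}t^{2}/2}$ satisfies $W(t)\geq be^{-s^{2}t^{2}/2}$ with $b=\eta/2$ and $s=1+\eta$. For $F\in\mathcal{N}_{m}^{=}$ the same holds with $b=s=1$.

With $A$ and $d$ as in Lemma \ref{Lem:sub}, for any $T>0$,
\begin{equation*}
\int_{0}^{T}\frac{\dd t}{1+n\rho(t)}\leq\int_{0}^{1}\lambda\{t\in[0,T]:n\rho(t)\leq1/y\}\dd y\leq2AT\,[nW(T)^{2}]^{-1/(2d)}.
\end{equation*}
The interval $[T/2,T]$ therefore contributes at most $8Ab^{-1}g(T)$ to the integral in \eqref{Eq:Delta}, where
\begin{equation*}
g(T)=T^{-1}\exp\{-(L-s^{2}T^{2})/(2d)\}.
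\end{equation*}
Let $T_{*}=(1-\eta)\sqrt{L}/s$, and sum over those points $T=T_{*}2^{-l}$, $l\geq0$, which exceed $1/4$. The ratio $g(2T)/g(T)=\frac{1}{2}\exp\{3s^{2}T^{2}/(2d)\}$ increases with $T$. It lies in $(3/4,2)$ for at most one of these points, because the exponent quadruples at each step. By comparison with two geometric series, the sum is at most an absolute constant times the sum of its first and last terms. These are $g(T_{*})\leq T_{*}^{-1}n^{-\eta/(2d)}$ and a term with $1/4<T\leq1/2$, which is at most $7n^{-1/(2d)}$.

For $t\leq1/4$, \eqref{Eq:V} gives $\rho\geq1/2$, so $R_{n}\leq2/n$. For $t\geq T_{*}$ use $vR_{n}\leq1$. Altogether, with an absolute constant $C$,
\begin{equation}\label{Eq:master}
\Delta_{n}(F)\leq\frac{1}{\sqrt{\pi}\,T_{*}}+\frac{2}{n}+\frac{CA}{b}\left[n^{-1/(2d)}+\frac{n^{-\eta/(2d)}}{T_{*}}\right].
\end{equation}
For fixed $m$, letting $n\to\infty$ and then $\eta\to0$ gives $\sup_{\mathcal{N}_{m}}\Delta_{n}\leq(1+o(1))(\pi L)^{-1/2}$. On $\mathcal{N}_{m}^{=}$, $m\geq2$, the constant $A$ is absolute and $d=m-1$, so $\eta=1/2$ gives the upper bound in \eqref{Eq:allm}. If moreover $m\leq(1-\delta)L/\ln L$, the bracket in \eqref{Eq:master} is $o(L^{-1/2})$ for each $\eta$, and again the supremum is at most $(1+o(1))(\pi L)^{-1/2}$.

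\emph{The normal distribution.} Here $\rho(t)=e^{-t^{2}}$. Taking $T^{2}=L$ in \eqref{Eq:sinc} gives $\Delta_{n}^{G}(\Phi)\geq(\pi L)^{-1/2}(1-1/L)$. This completes the proof of (a) and of the first half of (c). Taking $T^{2}=\ln3n$ gives $\Delta_{n}^{G}(\Phi)\geq(4\pi\ln3n)^{-1/2}$ for all $n\geq2$.

\emph{A zero of high order.} Let $M=m-1$. For $2\leq m\leq4$ let $\mathcal{X}=\{0,\ldots,M\}$. For $m\geq5$ let
\begin{equation*}
\mathcal{X}=\{\pm1,\pm2\}\cup\{3j:-N\leq j\leq N'\},\qquad N+N'=m-5,\quad N'-N\in\{0,1\}.
\end{equation*}
Put $c_{x}=\prod_{y\in\mathcal{X}\setminus\{x\}}(x-y)^{-1}$ and $\Sigma=\sum_{x}\abs{c_{x}}$, and let $F$ assign mass $\abs{c_{x}}/\Sigma$ to $x\in\mathcal{X}$. Neighbouring points of $\mathcal{X}$ differ by 1 or 3. Hence $(-1)^{x}c_{x}$ has constant sign, and
\begin{equation*}
\Sigma\geq\sum_{l=0}^{M}\frac{1}{3^{M}\,l!\,(M-l)!}=\frac{(2/3)^{M}}{M!}.
\end{equation*}
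Up to sign, $\Sigma\,\varphi(\pi+u)$ equals $\sum_{x}c_{x}e^{iux}$, a divided difference of order $M$ of $x\mapsto e^{iux}$. Its modulus is at most $\abs{u}^{M}/M!$ by the Hermite--Genocchi formula, so $\abs{\varphi(\pi+u)}\leq(3\abs{u}/2)^{M}$. For $m\geq5$ and $j\neq0$,
\begin{equation*}
\abs{\frac{c_{3j}}{c_{0}}}=\frac{N!\,N'!}{(N+j)!\,(N'-j)!}\cdot\frac{4}{(9j^{2}-1)(9j^{2}-4)}\leq\frac{1}{10j^{4}}.
\end{equation*}
Thus $V_{F}\leq\E\abs{X}\leq2+0.6\sum_{j\geq1}j^{-3}<3$; clearly $V_{F}<3$ for $m\leq4$ as well. On the interval $\abs{t-\pi}\leq\frac{2}{3}n^{-1/(2M)}$ one has $\rho\leq1/n$, and so $vR_{n}(v)\geq1/8$. By \eqref{Eq:Delta}, $\Delta_{n}(F)\geq n^{-1/(2M)}/(18\pi^{3})$. The convolution of $F$ with $N(0,\sigma^{2})$ belongs to $\mathcal{N}_{m}^{=}$, and letting $\sigma\to0$ shows that the supremum over $\mathcal{N}_{m}^{=}$ obeys the same bound. Together with the bound for $\Phi$, this proves (b). If $m\geq(1+\delta)L/\ln L$, then $L^{1/2}n^{-1/(2m-2)}\to\infty$, which gives the second half of (c).\hfill$\blacksquare$

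\section{Two inequalities for characteristic functions}\label{App:aux}
The first inequality is obtained from trigonometric minorants, a device used for related bounds by \citet{margolus1998} and \citet{chau2010}.

\begin{lemma}\label{Lem:double}
If $F\in\mathcal{F}$ and $\varphi(t_{0})=\varphi'(t_{0})=0$ for some $t_{0}>0$, then $V_{F}\geq7\pi/(20t_{0})$.
\end{lemma}

\noindent\textbf{Proof.} Rescale so that $t_{0}=1$. Then $\E\cos(X-y)=\E[(X-y)\sin(X-y)]=0$ for every $y$. As verified below, for all real $x$,
\begin{align}
\tfrac{\pi}{2}(1-\cos x)-\tfrac{1}{\pi}x\sin x&\leq\abs{x},\label{Eq:min1}\\
\tfrac{\pi}{2}(1-\cos x)-x\sin x&\leq\tfrac{5}{2}\left(\abs{x}-\tfrac{\pi}{2}\right)_{+}.\label{Eq:min2}
\end{align}
By \eqref{Eq:min1} and Jensen's inequality, $\E\abs{X-y}\geq\max\{\pi/2,\abs{y-\E X}\}$. Setting $y=X'$ and using \eqref{Eq:min2},
\begin{equation*}
2V_{F}\geq\tfrac{\pi}{2}+\E\left(\abs{X'-\E X}-\tfrac{\pi}{2}\right)_{+}\geq\tfrac{\pi}{2}+\tfrac{\pi}{5},
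\end{equation*}
as claimed. It remains to check the two inequalities, for which it suffices to take $x\geq0$. Note that $u\sin u\leq2(1-\cos u)$ on $[0,\pi]$.

Let $D(x)$ be the right hand side of \eqref{Eq:min1} minus the left. Then $D(0)=D(\pi)=D'(\pi)=0$ and $D''(x)=-(\pi/2-2/\pi)\cos x-(x/\pi)\sin x$. Since $x\abs{\tan x}$ decreases on $(\pi/2,\pi)$, the function $D$ is first concave and then convex on $[0,\pi]$, and hence non-negative there. Further,
\begin{equation*}
D(\pi+u)=(u-\sin u)+\tfrac{\pi}{2}(1-\cos u)-\tfrac{1}{\pi}u\sin u.
\end{equation*}
This is non-negative for $0\leq u\leq\pi$ by the inequality just noted, and is at least $u-1-u/\pi>0$ for $u\geq\pi$.

Let $H(x)$ be the left hand side of \eqref{Eq:min2}. On $[0,\pi/2]$, $H(x)=[\frac{\pi}{2}\tan\frac{x}{2}-x]\sin x\leq0$ by convexity of the tangent. For $0\leq u\leq\pi/2$,
\begin{equation*}
H(\tfrac{\pi}{2}+u)=\tfrac{\pi}{2}(1-\cos u)+(\tfrac{\pi}{2}-1)\sin u+(\sin u-u\cos u)\leq u+(\tfrac{\pi}{2}-1)u+\tfrac{u^{3}}{3}\leq\tfrac{5}{2}u.
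\end{equation*}
For $0\leq u\leq0.9$,
\begin{equation*}
H(\pi+u)=\pi+(\pi+u)\sin u-\tfrac{\pi}{2}(1-\cos u)\leq\pi+\pi u+(1-\tfrac{\pi}{4})u^{2}\leq\tfrac{5}{2}(\tfrac{\pi}{2}+u).
\end{equation*}
For $x\geq4$, $H(x)\leq\pi/2+(x^{2}+\pi^{2}/4)^{1/2}\leq x+2\leq\frac{5}{2}(x-\frac{\pi}{2})$.\hfill$\blacksquare$

\begin{lemma}\label{Lem:sub}
For each $m$ there are $A,d\geq1$ such that for all $F\in\mathcal{N}_{m}$ and $T,\varepsilon>0$,
\begin{equation*}
\lambda\{t\in[0,T]:\abs{\varphi(t)}\leq\varepsilon W(t)\}\leq AT\varepsilon^{1/d},\qquad W(t)=\sum\nolimits_{j}w_{j}e^{-\sigma_{j}^{2}t^{2}/2}.
\end{equation*}
For $F\in\mathcal{N}_{m}^{=}$, $m\geq2$, this holds with $d=m-1$ and an absolute constant $A$.
\end{lemma}

\noindent\textbf{Proof.} Rescale so that $T=1$. The Tur\'an--Nazarov inequality (\citealp{nazarov1993}; \citealp[Theorem 1.1]{friedland2011}) states that for $p(t)=\sum_{j=1}^{m}w_{j}e^{i\mu_{j}t}$ with real $\mu_{j}$, and any $\Omega\subset[0,1]$ of positive measure,
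\begin{equation*}
\sup\nolimits_{[0,1]}\abs{p}\leq[A/\lambda(\Omega)]^{m-1}\sup\nolimits_{\Omega}\abs{p},
\end{equation*}
where $A$ is absolute. With a common variance $\varphi/W=p$ and $p(0)=1$, which proves the second assertion.

The general case follows Nazarov's idea of removing terms by differential operators. It relies on the following standard estimates. Let $P$ be entire and $N\geq1$, with
\begin{equation}\label{Eq:doubling}
\max\nolimits_{\abs{z}\leq17}\abs{P(z)}\leq e^{N}\qquad\text{and}\qquad\max\nolimits_{\abs{z}\leq1}\abs{P(z)}\geq e^{-N}.
\end{equation}
Then, for all $y,\varepsilon>0$, with $C$ absolute and $C_{N},c_{N}>0$ depending only on $N$,
\begin{equation}\label{Eq:std}
\lambda\{t\in[0,1]:\abs{P'}>y\abs{P}\}\leq CN/y,\qquad\lambda\{t\in[0,1]:\abs{P}\leq\varepsilon\}\leq C_{N}\varepsilon^{c_{N}}.
\end{equation}
To see this, let $z_{0}$ attain the second maximum in \eqref{Eq:doubling}. By Jensen's formula $P$ has $\nu\leq CN$ zeros $z_{l}$ in $\abs{z-z_{0}}\leq8$. Write $P=e^{G}\prod_{l}(z-z_{l})$ in that disc. The maximum principle and the Borel--Carath\'eodory inequality give $\abs{\operatorname{Re}G}+\abs{G'}\leq CN$ on $[0,1]$. The first estimate now follows from the weak type bound $\lambda\{t\in\mathbb{R}:\abs{\sum_{l}(t-z_{l})^{-1}}>y\}\leq C\nu/y$ for the logarithmic derivative of a polynomial \citep[Chapter 1]{nazarov1993}. For the second, if $\varepsilon<e^{-CN}$ and $\abs{P(t)}\leq\varepsilon$, then $\nu\geq1$ and $t$ lies within $(\varepsilon e^{CN})^{1/\nu}$ of some $z_{l}$.

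\emph{Reduction.} From here on, constants depend only on $m$ unless indicated, and $F$ may be taken to have exactly $m$ components. It suffices to treat the part of $[0,1]$ on which a given term of $W$, say the first, is the largest, and this part may be assumed non-empty. Dividing $\varphi$ by its first term gives
\begin{equation*}
p_{0}(z)=\sum_{j=1}^{m}a_{j}e^{q_{j}(z)},\qquad a_{j}=\frac{w_{j}}{w_{1}},\qquad q_{j}(z)=i(\mu_{j}-\mu_{1})z-\tfrac{1}{2}(\sigma_{j}^{2}-\sigma_{1}^{2})z^{2}.
\end{equation*}
Let $D_{j}=\abs{\mu_{j}-\mu_{1}}+\abs{\sigma_{j}^{2}-\sigma_{1}^{2}}$, labelled so that $0=D_{1}\leq\cdots\leq D_{m}$. As the first term is the largest somewhere in $[0,1]$, $a_{j}\leq e^{D_{j}}$. Wherever it is the largest, $\abs{\varphi}\leq\varepsilon W$ implies $\abs{p_{0}}\leq m\varepsilon$. It is thus enough to show that $\lambda\{t\in[0,1]:\abs{p_{0}}\leq\varepsilon\}\leq C\varepsilon^{c}$ for $0<\varepsilon<1$.

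Thresholds $1=M_{1}\leq\cdots\leq M_{m}$ will be chosen recursively, depending only on $m$. Let $\ell$ be the largest index such that $D_{j}\leq M_{j}$ for all $j\leq\ell$. If $\ell=m$, then $p_{0}(0)\geq1$ shows that \eqref{Eq:doubling} holds with $N=C$, and \eqref{Eq:std} finishes the proof. Otherwise $D_{j}>M_{\ell+1}$ for all $j>\ell$.

\emph{Removing the distant terms.} For $j>\ell$ let $\mathcal{L}_{j}=D_{j}^{-1}(\dd/\dd z-q_{j}')$. For a polynomial $Q$,
\begin{equation}\label{Eq:op}
\mathcal{L}_{j}(Qe^{q_{l}})=D_{j}^{-1}[Q'+(q_{l}'-q_{j}')Q]\,e^{q_{l}}.
\end{equation}
The degree of the polynomial factor falls if $l=j$, and otherwise rises by at most one. For $j=m,m-1,\ldots,\ell+1$ in turn, apply $\mathcal{L}_{j}$ exactly $2^{m-j}$ times. The $j$th term enters its stage with degree at most $2^{m-j}-1$, and so is annihilated. Denote the successive functions by $p_{0},p_{1},\ldots,p_{s}$, where $s=2^{m-\ell}-1$.

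When $p_{\nu+1}=\mathcal{L}_{j}p_{\nu}$, only terms with $l\leq j$, hence $D_{l}\leq D_{j}$, are present. By induction from \eqref{Eq:op}, $p_{\nu}=\sum_{l\leq j}a_{l}Q_{l,\nu}e^{q_{l}}$, where the degrees and coefficients of the $Q_{l,\nu}$ are bounded in terms of $m$ alone, whatever the thresholds. On $\abs{z}\leq17$, therefore, $\abs{p_{\nu}}\leq e^{CD_{j}}$, and likewise $\abs{p_{s}}\leq e^{CM_{\ell}}$.

\emph{A lower bound for what is left.} For $l\leq\ell$, \eqref{Eq:op} multiplies $Q$ by $-q_{j}'/D_{j}$, up to an error with coefficients $O(M_{\ell}/M_{\ell+1})$. Hence, on $\abs{z}\leq1$,
\begin{equation*}
\abs{p_{s}-\Pi\,\tilde{p}}\leq\frac{C(m,M_{\ell})}{M_{\ell+1}},\qquad\Pi=\prod_{j>\ell}(-q_{j}'/D_{j})^{2^{m-j}},\qquad\tilde{p}=\sum_{l\leq\ell}a_{l}e^{q_{l}}.
\end{equation*}
The weights are positive, so $\tilde{p}(0)\geq1$; and $\abs{\tilde{p}'}\leq C(m,M_{\ell})$ on the unit disc. Thus $\abs{\tilde{p}(\xi)}\geq1/2$ for some $\xi=\xi(m,M_{\ell})\in(0,1/2]$. Considering real and imaginary parts gives $\abs{q_{j}'(\xi)}\geq\xi D_{j}/2$, so $\abs{\Pi(\xi)}\geq(\xi/2)^{s}$. Now choose $M_{\ell+1}$ so large, in terms of $m$ and $M_{\ell}$, that $\abs{p_{s}(\xi)}\geq(\xi/2)^{s}/4$. This fixes the thresholds.

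By Cauchy's estimate, $\max_{\abs{z}\leq x}\abs{p_{\nu+1}}\leq C\max_{\abs{z}\leq x+2^{-m}}\abs{p_{\nu}}$ for $x\leq1$. Working backwards from $x=1/2$, and using $s2^{-m}\leq1/2$, gives $\max_{\abs{z}\leq1}\abs{p_{\nu}}\geq c$ for every $\nu\leq s$.

\emph{Conclusion.} If $p_{\nu+1}=\mathcal{L}_{j}p_{\nu}$, then $p_{\nu}$ satisfies \eqref{Eq:doubling} with $N=CD_{j}$. Let $0<\gamma<1$ and take $y=D_{j}/\gamma$ in \eqref{Eq:std}. Since $\abs{q_{j}'}\leq D_{j}$ on $[0,1]$, it follows that $\abs{p_{\nu+1}}\leq(2/\gamma)\abs{p_{\nu}}$ there, outside a set of measure $C\gamma$. The function $p_{s}$ satisfies \eqref{Eq:doubling} with $N=C$. Therefore
\begin{equation*}
\lambda\{t\in[0,1]:\abs{p_{0}}\leq\varepsilon\}\leq Cs\gamma+C[(2/\gamma)^{s}\varepsilon]^{c},
\end{equation*}
and the choice $\gamma=\varepsilon^{1/(s+1)}$ completes the proof.\hfill$\blacksquare$

\end{document}
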